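# Matrix-Valued Noise Cannot Be Derived from Scalar Mechanisms: An Exact Precision Budget and the Failure of the Nonlinear Grothendieck Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix-valued query with $d$ entries and $L_2$-sensitivity one can be released by the Gaussian mechanism with squared error $d/(2\rho)$, where $\rho$ is the budget of concentrated differential privacy. Protecting each entry separately and composing the guarantees gives $d^2/(2\rho)$. For sums over records, better scalar queries close this gap up to a constant. We prove that for general queries they close none of it.

For every $\rho\le c/d^2$, we construct a query on which every adaptive composition of scalar Gaussian mechanisms and arbitrary pure differentially private mechanisms has squared error at least $d^2/(2\rho)$, up to a factor arbitrarily close to one. More generally, if each noise-adding step has dimension $k$ and $\rho\le c/(kd^2)$, the precisions of the answer in orthogonal directions sum to at most $2k\rho$, up to the same factor. This budget is attained.

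The proof builds, for any finite-dimensional normed space, a query that approximately determines every scalar query of low sensitivity. The construction also answers, in the negative, the question of Farmer and Johnson (2009) on whether Grothendieck's theorem holds for Lipschitz maps.

## 1 Introduction

Differentially private algorithms [2] are usually assembled from a few standard parts. Chanyaswad, Dytso, Poor and Mittal [1] accordingly distinguish *basic* mechanisms, which have their own privacy proof, from *derived* mechanisms, whose guarantee follows from composition and post-processing. They argue that matrix-valued queries need a basic mechanism of their own, and propose the Matrix-Variate Gaussian (MVG) mechanism. They compare it with other basic mechanisms. That comparison leaves the underlying question open: *can matrix-valued noise reach an accuracy that no mechanism derived from scalar ones can reach?*

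Consider a query $f(\mathbf X)\in\mathbb R^{m\times n}$ of $L_2$-sensitivity one, and let $d=mn$. One matrix-valued Gaussian step with budget $\rho$ has squared error $d/(2\rho)$. Splitting the budget among the entries gives $d^2/(2\rho)$. However, a derived mechanism need not query the entries. It may query any function of the dataset, choose each query after seeing earlier answers, and call the Exponential mechanism [4] over any range.

This freedom matters. If $f$ is a sum over records, such as a second-moment matrix, scalar queries achieve squared error $O(d/\rho)$. The reason is Grothendieck's theorem that linear maps from $L_1$ to Hilbert space are absolutely summing. Whether the analogous theorem holds for nonlinear maps was asked by Farmer and Johnson [14, Section 4].

We answer both questions with one construction. It gives a query $f$ and a family of random datasets on which *every* scalar query of sensitivity one is close to a Lipschitz function of $f(\mathbf X)$. On these datasets, access to the records offers essentially nothing beyond access to $f(\mathbf X)$, and a scalar step can measure $f(\mathbf X)$ in only one direction at a time.

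The outcome is best stated in terms of the *directional noise* and *precision budget* of [1]. There, accuracy in one direction is paid for by accuracy in the others. Matrix-valued Gaussian noise is in fact free of this trade-off [5]. We show that a trade-off of this kind is the exact law for derived mechanisms.

Our contributions are the following.

- We determine the worst-case precision budget of mechanisms derived from $k$-dimensional noise and pure differential privacy. In the high-privacy regime it is $2k\rho$, including the constant (Theorem 2).
- We deduce that matrix-valued noise can reduce the squared error by the full factor $d$ over every mechanism derived from scalar and pure steps. This already happens with $O(d^2)$ records (Corollary 1).
- We construct, in every finite-dimensional normed space, a query that determines all scalar queries up to a small error (Theorem 3).
- We show that there are Lipschitz maps from $L_1$, and from $C(K)$, to Hilbert space that are not Lipschitz $p$-summing for any $p<\infty$. We also find the exact worst-case summing norm in each dimension (Theorem 5).

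## 2 Prior Works

### 2.1 Basic Mechanisms

The privacy condition of [1] bounds a sum over noise directions, and the water-filling design there constrains the trace of the inverse covariance. Yang et al. [5] show that privacy requires a bound only on its largest eigenvalue; see also [6]. Nikolov and Tang [7] study optimal Gaussian covariances for sums over records.

A single $\epsilon$-differentially private mechanism can require squared error of order $d^2/\epsilon^2$, by the packing method of Hardt and Talwar [8]. That bound already holds for sums, so it does not survive advanced composition (cf. Section 4.3). De [9] shows that general low-sensitivity queries can be harder than counting queries.

### 2.2 Derived Mechanisms

Steinke [10] asks whether adaptive scalar Gaussian queries can match the Exponential mechanism for selection. Leeman and Manurangsi [11] show that they can, up to a power of the doubly iterated logarithm of the number of candidates. Our model contains theirs. For sums, the reduction of Euclidean mean estimation to bounded scalar queries is known from statistical query algorithms [12] and local privacy [13]. We know of no published separation in accuracy between the multivariate Gaussian mechanism and compositions of unrestricted scalar queries.

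### 2.3 Lipschitz Summing Maps

Farmer and Johnson [14] introduce Lipschitz $p$-summing maps. They ask whether every Lipschitz map from an $L_1$ space to a Hilbert space is Lipschitz $1$-summing, and whether every such map from a $C(K)$ space is Lipschitz $2$-summing. A version of Grothendieck's theorem does hold when the domain is a metric tree [14, 15]. To our knowledge, both questions have remained open.

### 2.4 Techniques

Several ingredients of our proof have earlier sources.

- Johnson, Lindenstrauss, Preiss and Schechtman [16] construct Lipschitz quotient maps by retracting onto a tree inside $\ell_1$. We retract locally onto a graph of large girth, because scalar queries are constrained only when the graph has cycles.
- Encoding a vertex by a flow comes from the homology covers of [17, 18].
- The spanning-tree argument in Lemma 4 is the one used in generic rigidity [19].
- The application of the local lemma to paths follows [20].
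- The lower bound combines the reference-answer argument for statistical queries [21] with the van Trees inequality [22]. Traces of Fisher information are used in local privacy in [23].

The main new ingredient is the encoding in Lemma 4. It keeps distant vertices far apart while making every scalar query concentrate.

## 3 Background

### 3.1 Matrix-Valued Query

A dataset is an element $\mathbf X\in\mathcal U^N$, where $\mathcal U$ is a finite universe of records. The Hamming distance $d_H$ counts the records in which two datasets differ, and neighbors are at distance one. We identify $\mathbb R^{m\times n}$, with the Frobenius inner product, with $\mathbb R^d$. The sensitivity of a query is

$$s_2(f)=\max_{d_H(\mathbf X,\mathbf X')=1}\|f(\mathbf X)-f(\mathbf X')\|_F .$$

Thus $s_2(f)\le1$ means that $f$ is $1$-Lipschitz.

### 3.2 Differential Privacy

A mechanism is *$\epsilon$-differentially private*, or *pure*, if its output laws on neighbors have likelihood ratio at most $e^\epsilon$. It is *$\rho$-zCDP* if their Rényi divergence of each order $a>1$ is at most $a\rho$.

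We recall three facts from [3]. Adding $\mathcal N(0,\mathbf I/(2\rho))$ to a query with $s_2(f)\le1$ is $\rho$-zCDP. An $\epsilon$-differentially private mechanism is $(\epsilon^2/2)$-zCDP. The parameters $\rho$ add under composition.

### 3.3 Relevant Theorems

We write $\mathrm{KL}$ for relative entropy and $\|W\|_{\psi_1}=\inf\{s>0:\mathbb Ee^{|W|/s}\le2\}$. The latter is a norm. Comparing power series shows that, if $\|W\|_{\psi_1}\le s$ and $0\le\epsilon s\le1$, then

$$\mathbb EW^2\le2s^2,\qquad \mathbb E[e^{\epsilon W}-1-\epsilon W]\le\epsilon^2s^2. \tag{1}$$

If two densities satisfy $p'\propto pe^W$, then

$$\mathrm{KL}(p\|p')=\log\mathbb E_pe^W-\mathbb E_pW\le\mathbb E_p[e^W-1-W]. \tag{2}$$

A pair $(\xi,\xi')$ of identically distributed elements of a finite set has *Poincaré constant $K$* if $\operatorname{Var}F(\xi)\le K\,\mathbb E(F(\xi)-F(\xi'))^2$ for every real function $F$.

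**Theorem 1 (Bourgain–Gamburd [24]).** *Let $g_1,g_2\in SL_2(\mathbb Z)$ generate a free group of rank two. There is a constant $K_0$ such that the following holds for all large primes $p$. If $\gamma$ is uniform in $SL_2(\mathbb F_p)$ and $g$ is independently uniform in $\{g_1^{\pm1},g_2^{\pm1}\}$, then $(\gamma,\gamma g)$ has Poincaré constant $K_0$.*

**Lemma 1 (Lovász local lemma [25]).** *Let $B_1,\dots,B_t$ be events, with each $B_i$ mutually independent of the other events outside a set $\Gamma(i)$. If there are $x_i\in[0,1)$ with $\Pr[B_i]\le x_i\prod_{j\in\Gamma(i)}(1-x_j)$ for all $i$, then with positive probability no $B_i$ occurs.*

**Lemma 2 (cf. Aida–Stroock [26]).** *If $(\xi,\xi')$ has Poincaré constant $K$ and $|q(\xi)-q(\xi')|\le b$ always, then $\|q(\xi)-\mathbb Eq(\xi)\|_{\psi_1}\le4b\sqrt K$.*

*Proof.* Let $W=q(\xi)-\mathbb Eq(\xi)$ and $\Lambda(\lambda)=\mathbb Ee^{\lambda W}$. Apply the Poincaré inequality to $e^{\lambda W/2}$, and use $(e^{u/2}-e^{v/2})^2\le\frac14(u-v)^2(e^u+e^v)$. This gives

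$$\Lambda(\lambda)-\Lambda(\lambda/2)^2\le\tfrac12Kb^2\lambda^2\Lambda(\lambda).$$

Iterate from $\lambda=\pm1/(b\sqrt K)$. Since $\Lambda(\lambda/2^j)^{2^j}\to1$, we get $\log\Lambda(\lambda)\le\sum_{j\ge0}2^j4^{-j}=2$. Hence $\mathbb Ee^{|W|/(b\sqrt K)}\le2e^2<16$, and Jensen's inequality finishes the proof. ∎

## 4 The Precision Budget of Derived Mechanisms

### 4.1 Definitions

**Definition 1 (Derived mechanism).** A *$k$-derived mechanism with budget $\rho$* draws a random seed and then runs for a fixed finite number of steps. At step $t$, using the seed and the earlier answers, it chooses one of the following.

- *A noise step of cost $\rho_t$.* It chooses any $q:\mathcal U^N\to\mathbb R^k$ with $s_2(q)\le1$, and any channel $(K_a)_{a\in\mathbb R^k}$ with $\mathrm{KL}(K_a\|K_{a'})\le\rho_t\|a-a'\|_2^2$ for all $a,a'$. It receives a sample from $K_{q(\mathbf X)}$.
- *A pure step of cost $\rho_t=\epsilon_t^2/2$.* It runs any $\epsilon_t$-differentially private mechanism on $\mathbf X$, with any output space.

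The costs satisfy $\sum_t\rho_t\le\rho$ on every history. The output is any function of the *transcript*, which consists of the seed and the answers. All spaces are standard Borel and all choices are measurable.

Noise steps include the $k$-dimensional Gaussian mechanism, with any covariance after whitening. Pure steps include the Laplace, Exponential and $K$-norm mechanisms in any dimension, and the sparse vector technique. Neither the number of steps nor the computation is limited.

**Remark 1.** Parallel Gaussian releases are covered. Let $q_1,\dots,q_M$ have sensitivity one and depend on disjoint groups of records, with $M$ a power of two. Their $M$ signed sums along the rows of a Hadamard matrix also have sensitivity one. Releasing each sum at cost $\rho/M$ is equivalent to releasing every $q_j$ with noise variance $1/(2\rho)$.

**Definition 2 (Directional precision).** Let $\mu$ be a distribution on datasets and let $\|\mathbf U\|_F=1$. The *precision* of a mechanism $\mathcal A$ in direction $\mathbf U$ is

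$$P(\mathbf U)=\Big(\mathbb E_{\mathbf X\sim\mu}\big\langle\mathbf U,\mathcal A(\mathbf X)-f(\mathbf X)\big\rangle^2\Big)^{-1}.$$

The mechanism need not be unbiased.

### 4.2 Analysis for General Matrix-Valued Query

**Theorem 2 (Precision budget).** *Let $1\le k\le d=mn$.*

*(a) For every $\eta\in(0,1]$ there is $c=c(\eta)>0$ with the following property. If $0<\rho\le c/(kd^2)$, there are a finite universe $\mathcal U$, a number of records $N\le d/(c\sqrt{k\rho})$, a query $f:\mathcal U^N\to\mathbb R^{m\times n}$ with $s_2(f)\le1$, and a distribution $\mu$, such that*

$$\sum_{i=1}^dP(\mathbf U_i)\le(1+\eta)\,2k\rho$$

*for every $k$-derived mechanism with budget $\rho$ and every orthonormal basis $\mathbf U_1,\dots,\mathbf U_d$.*

*(b) Conversely, take any query with $s_2(f)\le1$, any orthonormal basis, and any numbers $0<P_i\le2\rho$ with $\sum_iP_i\le2k\rho$. Some non-adaptive $k$-derived mechanism with budget $\rho$ has $P(\mathbf U_i)=P_i$ on every dataset.*

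Part (a) rests on the next theorem, which is proved in Section 5.

**Theorem 3 (A query that determines all scalar queries).** *For every $\eta\in(0,1]$ there is $C=C(\eta)$ with the following property. Let $E$ be a normed space of dimension $d$, let $R\ge d$, and let $N\ge CR$. There are a finite universe $\mathcal U$, a $1$-Lipschitz map $f:\mathcal U^N\to E$ with $\|f\|\le R$, and a measurable family of distributions $(\mu_\theta)_{\|\theta\|\le R}$ on $\mathcal U^N$, such that:*

1. *$\|f(\mathbf X)-\theta\|\le Cd$ on the support of $\mu_\theta$.*
2. *For every $1$-Lipschitz $q:\mathcal U^N\to\mathbb R$ there is a $(1+\eta)$-Lipschitz $\bar q:E\to\mathbb R$ such that, for all $\|\theta\|\le R$ and $\mathbf X\sim\mu_\theta$,*
$$\|q(\mathbf X)-\bar q(\theta)\|_{\psi_1}\le C(\sqrt N+d).$$
*The value $\bar q(\theta)$ is continuous in $(q,\theta)$.*
3. *On any metric space containing $\mathcal U^N$ isometrically, $f$ has a $1$-Lipschitz extension with bounded support.*

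With $N$ of order $R$, the query ranges over a ball of radius $R$, while the error in item 2 is only of order $\sqrt R+d$.

*Proof of Theorem 2.* For (b), the vector $(P_i/2\rho)_i$ lies in the polytope $\{x\in[0,1]^d:\sum x_i\le k\}$. It is therefore a convex combination $\sum_S\lambda_S\mathbf 1_S$ of indicators of sets of size at most $k$. For each $S$ with $\lambda_S>0$, release $(\langle\mathbf U_i,f(\mathbf X)\rangle)_{i\in S}$ with Gaussian noise of variance $1/(2\rho\lambda_S)$, at cost $\rho\lambda_S$. Averaging with inverse-variance weights gives precision $P_i$.

We prove (a) in five parts.

*The parameters.* Fix $\alpha\in(0,1/10]$, to be chosen in terms of $\eta$, and set

$$b=2k\rho,\qquad L=1+\alpha,\qquad \tau^2=\frac d{\alpha b},\qquad R=(1+t)\tau\sqrt d .$$

Here $t=t(\alpha)>0$ satisfies $2de^{-t^2d/2}\le\alpha^3$ for all $d\ge1$. Let $\theta\sim\mathcal N(0,\tau^2\mathbf I_d)$, and let $\Pi$ be the Euclidean projection onto the ball of radius $R$. Integrating the bound $\Pr[\|\theta\|>\tau(\sqrt d+u)]\le e^{-u^2/2}$ gives

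$$\mathbb E\|\theta-\Pi\theta\|^2\le2\tau^2e^{-t^2d/2}\le\alpha^2/b .$$

We may assume $b\le1$, so $R\ge d$. Apply Theorem 3 to Euclidean $\mathbb R^d$, with $\alpha$ in place of $\eta$ and $N=\lceil CR\rceil$. Put $s=C(\sqrt N+d)+3$. Then $N=O_\alpha(d/\sqrt b)$ and $bs^2=O_\alpha(d\sqrt b+bd^2)$. If $c$ is small enough, the stated bound on $N$ holds and

$$bs^2\le\alpha^6. \tag{3}$$

Draw $\mathbf X\sim\mu_{\Pi\theta}$, and let $\mu$ be its marginal law. Since $Cd\le s\le\alpha/\sqrt b$,

$$\big(\mathbb E\|f(\mathbf X)-\theta\|^2\big)^{1/2}\le2\alpha/\sqrt b. \tag{4}$$

For a $1$-Lipschitz scalar query $q$, let $\tilde q$ be the convolution of $\bar q\circ\Pi$ with a fixed smooth probability density supported in the unit ball. It is $L$-Lipschitz, it is within $L$ of $\bar q\circ\Pi$, and its Hessian is bounded independently of $q$. Consequently, for every fixed $\theta\in\mathbb R^d$ and $\mathbf X\sim\mu_{\Pi\theta}$,

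$$\|q(\mathbf X)-\tilde q(\theta)\|_{\psi_1}\le s. \tag{5}$$

Moreover, as $h\to0$, uniformly in $q$ and $\theta$,

$$\sum_{i=1}^d\big(\tilde q(\theta+h\mathbf U_i)-\tilde q(\theta)\big)^2\le h^2(L^2+o(1)). \tag{6}$$

*The ideal experiment.* Let $\mathbb P_{\mathbf X}$ be the law of the transcript $Y$ on input $\mathbf X$. We define a second law $\mathbb Q_\theta$ by running the same mechanism and answering its steps from $\theta$ alone.

A noise step is answered from $K_{\tilde q(\theta)}$, with the tilde applied to each of the $k$ coordinates.

For a pure step with $\epsilon_t>0$, let $\nu$ be its output law on one fixed dataset. Write its density on $\mathbf X$, relative to $\nu$, as $\exp(\epsilon_tq_y(\mathbf X))$. For $\nu$-almost every $y$, the function $q_y$ is $1$-Lipschitz and bounded by $N$. We answer with the density proportional to $\exp(\epsilon_t\tilde q_y(\theta))$. A step with $\epsilon_t=0$ does not depend on the data and is left unchanged.

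*The two experiments are close.* Fix $\theta$, expand $\mathrm{KL}(\mathbb Q_\theta\|\mathbb P_{\mathbf X})$ by the chain rule, and average over $\mathbf X\sim\mu_{\Pi\theta}$. In this order of the arguments, the history is drawn from $\mathbb Q_\theta$ and is independent of $\mathbf X$. We may therefore apply (5) with the current step held fixed.

By (1), a noise step contributes at most $2k\rho_ts^2$. For a pure step, use (2) with $W=\epsilon_t(q_y(\mathbf X)-\tilde q_y(\theta))$, and then (1), which applies because $\epsilon_t^2s^2\le bs^2\le1$. Its contribution is at most $\epsilon_t^2s^2=2\rho_ts^2$. Hence

$$\mathbb E_{\mathbf X}\,\mathrm{KL}(\mathbb Q_\theta\|\mathbb P_{\mathbf X})\le bs^2.$$

Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $(\theta,Y)$ in the real and ideal experiments. Convexity, Pinsker's inequality and (3) give

$$\mathrm{TV}(\mathbb P,\mathbb Q)\le\alpha^3. \tag{7}$$

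*The information in the ideal experiment.* Let $\mathbb Q^{i,h}$ be the law of $(\theta-h\mathbf U_i,Y)$ under $\mathbb Q$. Then

$$\mathrm{KL}(\mathbb Q\|\mathbb Q^{i,h})=\frac{h^2}{2\tau^2}+\mathbb E_\theta\,\mathrm{KL}(\mathbb Q_\theta\|\mathbb Q_{\theta+h\mathbf U_i}).$$

Apply the chain rule to the last term and sum over $i$. The history has the same law for every $i$. By (6), a noise step contributes at most $k\rho_th^2(L^2+o(1))$. For a pure step, combine (2), (6) and the inequality $e^w-1-w\le\frac12w^2e^{|w|}$. It contributes at most $\frac12\epsilon_t^2h^2(L^2+o(1))$.

Therefore, the numbers $J_i=\liminf_{h\downarrow0}2h^{-2}\,\mathrm{KL}(\mathbb Q\|\mathbb Q^{i,h})$ satisfy

$$\sum_iJ_i\le d/\tau^2+bL^2=(\alpha+L^2)\,b. \tag{8}$$

*From information to precision.* Fix $i$ and let $\xi=\langle\mathbf U_i,\mathcal A-\theta\rangle$, a function of $(\theta,Y)$. Its law under $\mathbb Q^{i,h}$ is the law of $\xi+h$ under $\mathbb Q$. Let $\varphi$ be bounded with two bounded derivatives. For any $a\in\mathbb R$, the variational inequality for relative entropy gives

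$$-ah\,\mathbb E_{\mathbb Q}\varphi(\xi)\le\mathrm{KL}(\mathbb Q\|\mathbb Q^{i,h})+\log\mathbb E_{\mathbb Q}e^{-ah\varphi(\xi+h)}.$$

Use $\log x\le x-1$ and expand to second order in $h$. This yields $2a\,\mathbb E_{\mathbb Q}\varphi'(\xi)\le J_i+a^2\,\mathbb E_{\mathbb Q}\varphi(\xi)^2$ for all $a$, and so

$$\big(\mathbb E_{\mathbb Q}\varphi'(\xi)\big)^2\le J_i\,\mathbb E_{\mathbb Q}\varphi(\xi)^2. \tag{9}$$

Let $e_i=1/P(\mathbf U_i)$, which we may assume finite, and put $r=\sqrt{e_i}+2\alpha/\sqrt b$. By (4), $\mathbb E_{\mathbb P}\xi^2\le r^2$. Take $\varphi(x)=M\sin(x/M)$ with $M=r/\alpha$. By (7),

$$\mathbb E_{\mathbb Q}\varphi'(\xi)\ge1-\tfrac12\alpha^2-2\alpha^3\ge1-\alpha,\qquad \mathbb E_{\mathbb Q}\varphi(\xi)^2\le r^2+\alpha^3M^2=(1+\alpha)r^2.$$

Now (9) gives $r\sqrt{J_i}\ge1-2\alpha$. Since $J_i\le2b$ by (8), it follows that $\sqrt{e_iJ_i}\ge1-5\alpha$. Summing over $i$,

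$$\sum_iP(\mathbf U_i)\le\frac{\alpha+(1+\alpha)^2}{(1-5\alpha)^2}\,b .$$

This is at most $(1+\eta)\,2k\rho$ when $\alpha$ is small. ∎

**Remark 2 (Positive semi-definite queries).** The proof applies to the space of symmetric $m\times m$ matrices, with $d=m(m+1)/2$. Since $\|f\|_F\le R$, the query $f+R\mathbf I$ is positive semi-definite. That structure alone therefore does not remove the loss.

**Remark 3 (One-bit records).** One-hot encoding maps $\mathcal U^N$ into $\{0,1\}^{N|\mathcal U|}$ and doubles all distances. By item 3 of Theorem 3, $2f$ extends to this cube with sensitivity one. A derived mechanism with budget $\rho/4$ on the cube restricts to one with budget $\rho$ on $\mathcal U^N$. The precision bound thus holds for $\mathcal U=\{0,1\}$ as well, with many more records.

### 4.3 Analysis for Sums over Records

The query in Theorem 2(a) cannot be a sum when $d/k$ is large. The following fact is essentially known [12, 13], and we include its proof for comparison.

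**Theorem 4.** *If $f(\mathbf X)=\sum_jg_j(x_j)$ and $s_2(f)\le1$, then for every $\rho>0$ some $1$-derived mechanism with budget $\rho$ has expected squared error at most $4d/\rho$ on every dataset.*

*Proof.* After subtracting constants, we may assume $\|g_j\|_F\le1$. For a standard Gaussian matrix $\mathbf G$, let

$$q_{\mathbf G}(\mathbf X)=\tfrac12\sum_j\|g_j(x_j)\|_F\,\operatorname{sign}\langle\mathbf G,g_j(x_j)\rangle .$$

This query has sensitivity at most one, and $\mathbb E[\mathbf G\,q_{\mathbf G}(\mathbf X)]=f(\mathbf X)/\sqrt{2\pi}$. Ask $T$ independent such queries with noise variance $T/(2\rho)$, and let $y_t$ be the answers. The estimate $\frac{\sqrt{2\pi}}T\sum_ty_t\mathbf G_t$ is unbiased. Its expected squared error is at most $\pi d/\rho+\pi dN^2/(2T)$, and we take $T$ large. ∎

### 4.4 Comparative Analysis

**Corollary 1.** *In the setting of Theorem 2(a), every $k$-derived mechanism with budget $\rho$ satisfies, for all weights $w_i\ge0$,*

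$$\sum_iw_i\,\mathbb E\langle\mathbf U_i,\mathcal A(\mathbf X)-f(\mathbf X)\rangle^2\ge\frac{\big(\sum_i\sqrt{w_i}\big)^2}{(1+\eta)\,2k\rho}.$$

*In particular, $\mathbb E\|\mathcal A(\mathbf X)-f(\mathbf X)\|_F^2\ge d^2/((1+\eta)2k\rho)$. At $\rho=c/(kd^2)$, the dataset has $O_\eta(d^2)$ records.*

*Proof.* By Cauchy–Schwarz, $(\sum_i\sqrt{w_i})^2\le\sum_iP(\mathbf U_i)\cdot\sum_iw_i/P(\mathbf U_i)$. ∎

Theorem 2(b), with $P_i=2k\rho/d$, matches the unweighted bound. As $\rho\to0$, the optimal worst-case errors are therefore as follows.

| Noise steps allowed, besides pure steps | Expected squared error |
|---|---|
| Scalar | $(1-o(1))\,d^2/(2\rho)$ |
| $k$-dimensional | $(1-o(1))\,d^2/(2k\rho)$ |
| The whole matrix | $(1-o(1))\,d/(2\rho)$ |

For example, the optimal worst-case error with noise vectors of the length of one column is $n$ times the error with matrix-valued noise. A separation also persists for larger budgets.

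**Corollary 2.** *There is an absolute constant $c_0>0$ such that, for every $d$ and every $\rho\le c_0$, some query with $s_2(f)\le1$ forces every $1$-derived mechanism with budget $\rho$ to have worst-case expected squared error at least*

$$c_0\,\frac d\rho\,\min\{d,\rho^{-1/2}\}.$$

*Proof.* Let $d_0=\min\{d,\lfloor\sqrt{c(1)/\rho}\rfloor\}$. Take $\lfloor d/d_0\rfloor$ independent copies of the hard instance of dimension $d_0$, on disjoint records and disjoint entries. The sensitivity is still at most one. For each copy, the records of the other copies can be treated as part of the seed. By Corollary 1, each copy contributes at least $d_0^2/(4\rho)$. ∎

## 5 The Design of the Query

We now prove Theorem 3. A dataset will encode a vertex of a graph of large girth, and the vertex will carry the value of the query. Sections 5.1 and 5.2 give the encoding. Section 5.3 defines the query on datasets that are not valid encodings. Section 5.4 chooses the graph. Throughout, $0<\alpha\le1/10$.

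### 5.1 Assigning Records to Edges

**Lemma 3.** *Let $G$ be a finite graph with degrees at most $\Delta$. Let $\sigma,\ell_0,N$ be positive integers with $2^{\alpha\sigma}\ge16\Delta$ and $N\ge6\sigma\ell_0/\alpha$. There are sets $S_e\subseteq[N]$ with $|S_e|\le\sigma$, one for each edge, such that every simple path with $\ell\le\ell_0$ edges satisfies*

$$\Big|\bigcup_{e\text{ in the path}}S_e\Big|\ge(1-\alpha)\sigma\ell .$$

*Proof.* Form each $S_e$ from $\sigma$ independent uniform draws. Along a path with $\ell\le\ell_0$ edges, each draw repeats an earlier one with conditional probability at most $\alpha/6$. The path fails only if there are at least $\alpha\sigma\ell$ repeats. By the Chernoff bound, this has probability at most $(e/6)^{\alpha\sigma\ell}\le(16\Delta)^{-\ell}$.

Give a path with $j$ edges the weight $x=(8\Delta)^{-j}$. At most $j\Delta^j$ such paths contain a given edge. The paths through that edge therefore have total weight at most $\sum_jj8^{-j}<1/2$. Hence $\prod(1-x)\ge2^{-\ell}$, where the product is over the paths sharing an edge with a given path of $\ell$ edges. Lemma 1 applies. ∎

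### 5.2 Encoding a Vertex as a Random Dataset

A vertex $v$ is determined by any unit flow from a root to $v$. We let record $i$ see the flow on the edges $e$ with $i\in S_e$. Stored directly, the flow would reveal much more than $v$, and scalar queries could exploit this. We therefore store each record modulo circulations, and tie the records together through random values shared by pairs.

**Lemma 4 (Encoding).** *Let $G=(V,\mathcal E)$ be a finite connected graph, let $N\ge8$, and let $S_e\subseteq[N]$ for $e\in\mathcal E$. There are a finite set $\mathcal U$ and distributions $(\mu_v)_{v\in V}$ on $\mathcal U^N$ with the following properties.*

*(a) If $e=vv'$ is an edge, then $\mu_v$ and $\mu_{v'}$ can be coupled so that the two datasets agree outside $S_e$.*

*(b) Suppose that $\mathbf X\in\operatorname{supp}\mu_v$ and $\mathbf X'\in\operatorname{supp}\mu_{v'}$ agree outside a set $T$ with $|T|\le N/2$. Then $v$ and $v'$ are joined by a path, possibly empty, all of whose edges satisfy $S_e\subseteq T$.*

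*(c) For every $v$ and every $1$-Lipschitz $q$, we have $\|q-\mathbb Eq\|_{\psi_1}\le8\sqrt{2N}$ under $\mu_v$.*

*Proof.* Let $r=\lfloor N/4\rfloor$.

*The coefficients.* We choose a prime field $\mathbb F$ and vectors $\lambda_{ij}=\lambda_{ji}\in\mathbb F^r$, one for each pair $\{i,j\}\subseteq[N]$, with two properties.

- (G1) After the first coordinate is deleted, any $r-1$ of the vectors are linearly independent.
- (G2) If $I\subseteq[N]$ has $|I|\ge N/2$, and vectors $u_i\in\mathbb F^r$ satisfy $\langle\lambda_{ij},u_i-u_j\rangle=0$ for all pairs in $I$, then the $u_i$, $i\in I$, are all equal.

Each of these finitely many conditions follows from the non-vanishing of a minor. The minor is an integer polynomial in the entries of the $\lambda_{ij}$, and we claim that it can be chosen nonzero. This is clear for (G1).

For (G2), the complete graph on $I$ contains $\lfloor|I|/2\rfloor\ge r$ edge-disjoint spanning trees. Put the $a$-th standard basis vector on the edges of the $a$-th tree. The equations then force the $a$-th coordinates of all $u_i$ to agree, for each $a$. So the system attains its largest possible rank, $r(|I|-1)$, and some minor of that size is a nonzero polynomial.

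Choose an integer point at which all these polynomials are nonzero, and reduce it modulo a prime that divides none of their values.

*The records.* Orient the edges. Let $\partial:\mathbb F^{\mathcal E}\to\mathbb F^V$ be the boundary map, and let $\mathcal C=\ker\partial$ be the space of circulations. For $\zeta=(\zeta_1,\dots,\zeta_r)\in\mathcal C^r$, put

$$L_{ij}\zeta=\sum_{a=1}^r(\lambda_{ij})_a\,\zeta_a\in\mathcal C.$$

Let $\mathcal E_i=\{e:i\in S_e\}$. Given $y\in\mathbb F^{\mathcal E}$ and $w=(w_{ij})\in\mathcal C^{\binom N2}$, define the $i$-th record of $\mathbf X(y,w)$ to be the coset

$$\big(y|_{\mathcal E_i},\,(w_{ij})_{j\ne i}\big)+\Big\{\big(\zeta_1|_{\mathcal E_i},\,(L_{ij}\zeta)_{j\ne i}\big):\zeta\in\mathcal C^r\Big\}.$$

Let $\mathcal U$ be the disjoint union of these $N$ quotient spaces. By construction,

$$\mathbf X(y+\zeta_1,\,w+L\zeta)=\mathbf X(y,w)\qquad\text{for all }\zeta\in\mathcal C^r. \tag{10}$$

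Fix a root $v_0$. Let $\mu_v$ be the law of $\mathbf X(y,w)$, where $w$ is uniform and $y$ is any flow with $\partial y=\mathbf 1_v-\mathbf 1_{v_0}$. Two such flows differ by a circulation, so by (10) the law does not depend on the choice of $y$.

*Property (a).* If $y$ is a flow for $v$, then one of $y\pm\mathbf 1_e$ is a flow for $v'$. With the same $w$, only the records in $S_e$ can change.

*Property (b).* Write $\mathbf X=\mathbf X(y,w)$ and $\mathbf X'=\mathbf X(y',w')$. For each $i\notin T$ there is $\zeta^i\in\mathcal C^r$ with

$$(y-y')|_{\mathcal E_i}=\zeta^i_1|_{\mathcal E_i},\qquad w_{ij}-w'_{ij}=L_{ij}\zeta^i\quad(j\neq i).$$

Hence $L_{ij}(\zeta^i-\zeta^j)=0$ for all distinct $i,j\notin T$. Applying (G2) in each coordinate of $\mathbb F^{\mathcal E}$ shows that all $\zeta^i$ equal one $\zeta$.

The flow $y-y'-\zeta_1$ then vanishes on $\mathcal E_i$ for every $i\notin T$, so it is supported on edges with $S_e\subseteq T$. Its boundary is $\mathbf 1_v-\mathbf 1_{v'}$. This boundary sums to zero on each connected component of the subgraph formed by those edges. Thus $v$ and $v'$ lie in the same component.

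*Property (c).* Fix $y$, and let $F(w)$ be any real function of $\mathbf X(y,w)$. By (10), $F$ is invariant under $w\mapsto w+L\zeta$ whenever $\zeta_1=0$. Let $B$ be a set of at most $r-1$ pairs. By (G1), these translations realize every shift of $w_B$. So $\mathbb E[F\mid w_B]$ is constant.

It follows that the orthogonal (Hoeffding) decomposition $F=\sum_BF_B$ has no terms with $1\le|B|<r$. Let $w^{ij}$ be $w$ with the entry $w_{ij}$ resampled. Then

$$r\operatorname{Var}F\le\sum_B|B|\,\mathbb EF_B^2=\tfrac12\sum_{i<j}\mathbb E\big(F(w)-F(w^{ij})\big)^2 .$$

Resampling one uniformly chosen entry therefore gives a pair of datasets with Poincaré constant $\binom N2/(2r)\le2N$. These datasets differ in at most two records, so Lemma 2 gives (c). ∎

### 5.3 Extending the Query to All Datasets

Here a graph is viewed as a metric space whose edges are intervals.

**Lemma 5 (Extension).** *Let $R>0$ and $D=8R/\alpha^2$. Let $(G,d_G)$ be a finite connected metric graph in which every cycle is longer than $2D$. Let $z$ be an $L$-Lipschitz map from $G$ to a normed space, with $L\le1$ and $\|z\|\le R$. Let $A$ be a nonempty finite subset of a metric space $(M,d_M)$, and let $\phi:A\to G$ satisfy*

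$$\min\{d_G(\phi(a),\phi(a')),D\}\le d_M(a,a'). \tag{11}$$

*Then $z\circ\phi$ has an $(L+2\alpha)$-Lipschitz extension $f$ to $M$, with bounded support and $\|f\|\le R$. The value $f(x)$ depends only on the distances from $x$ to the points of $A$.*

*Proof.* Let $H=R/\alpha$ and $d'=\min\{d_G,D\}$. For $x$ with $d_M(x,A)\le H$, define a function on $G$ by

$$\Psi_x(t)=\max_{a\in A}\big[d'(t,\phi(a))-(1+\alpha)d_M(x,a)\big].$$

We show that it has a unique minimizer, and that the minimizer depends on $x$ in a Lipschitz way.

*Localization.* Let $a_0\in A$ be nearest to $x$, and let $t_0=\phi(a_0)$. The term of $a_0$ is at least $d'(t,t_0)-2H$. By (11) and the triangle inequality, the term of any $a$ is at most

$$d'(t,t_0)+H-\alpha\,d_M(x,a).$$

Two consequences follow. First, $\Psi_x(t_0)\le H$, so every minimizer lies within $3H$ of $t_0$. Second, only points with $d_M(x,a)\le3H/\alpha$ can attain the maximum. These satisfy $d_M(a,a_0)\le4H/\alpha=D/2$. By (11), their images lie in the ball $B$ of radius $D/2$ around $t_0$.

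The assumption on cycles makes $B$ an isometrically embedded tree, and $d'=d_G$ on $B$.

*The minimizer.* Let $c$ be a minimizer and let $t\in B\setminus\{c\}$. A small move from $c$ towards $t$ cannot decrease every term that attains the maximum at $c$. Hence, for one such term $a$, the point $c$ lies on the segment from $\phi(a)$ to $t$. This gives

$$\Psi_x(t)\ge\Psi_x(c)+d_G(t,c)\qquad(t\in B). \tag{12}$$

So the minimizer $c(x)$ is unique. If $x\in A$, then $\Psi_x(t)\ge d'(t,\phi(x))$ and $\Psi_x(\phi(x))\le0$, so $c(x)=\phi(x)$.

Now let $x,x'$ both be within $H$ of $A$, with $d_M(x,x')\le2H$. Their nearest points in $A$ are within $4H$ of each other. Thus $c(x')$ is within $7H\le D/2$ of $t_0$, and the same holds with the roles of $x$ and $x'$ exchanged. Add the two resulting instances of (12), and use $|\Psi_x-\Psi_{x'}|\le(1+\alpha)d_M(x,x')$. We obtain

$$d_G(c(x),c(x'))\le(1+\alpha)\,d_M(x,x').$$

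*The extension.* Define $f(x)=(1-d_M(x,A)/H)\,z(c(x))$ when $d_M(x,A)\le H$, and $f(x)=0$ otherwise. For pairs as in the previous paragraph, the Lipschitz ratio is at most $L(1+\alpha)+R/H\le L+2\alpha$. If one of the points is farther than $H$ from $A$, or if $d_M(x,x')>2H$, the ratio is at most $R/H=\alpha$. ∎

### 5.4 Assembling the Construction

*Proof of Theorem 3.* Set

$$\alpha=\frac\eta{10},\quad\Delta=\Big(\frac4\alpha\Big)^d,\quad\sigma=\Big\lceil\frac{\log_2(16\Delta)}\alpha\Big\rceil,\quad D=\frac{8R}{\alpha^2},\quad\ell_0=\Big\lceil\frac D\sigma\Big\rceil .$$

Then $\sigma=O_\eta(d)$. Since $R\ge d$, a large enough $C$ ensures $N\ge6\sigma\ell_0/\alpha$.

*The net.* Let $\mathcal Z$ be a maximal $\alpha\sigma$-separated subset of the ball of radius $R$ in $E$. Call two of its points adjacent if their distance is at most $(1-3\alpha)\sigma$. By comparing volumes, each point has at most $(1+2/\alpha)^d\le\Delta-4$ neighbors.

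Given $z,z'\in\mathcal Z$, cut the segment between them into pieces of length at most $(1-5\alpha)\sigma$, and round the cut points to $\mathcal Z$. This joins $z$ to $z'$ in at most

$$\frac{\|z-z'\|}{(1-5\alpha)\sigma}+1 \tag{13}$$

adjacent steps.

*The graph.* Fix, once and for all, free generators $g_1,g_2,\dots$ of a free subgroup of $SL_2(\mathbb Z)$ of infinite rank. Orient the adjacent pairs of $\mathcal Z$ and number them $3,4,\dots$. For a large prime $p$, let $G$ have vertex set $\mathcal Z\times SL_2(\mathbb F_p)$ and the following edges:

- $(z,\gamma)$ is joined to $(z,\gamma g_1)$ and to $(z,\gamma g_2)$;
- $(z,\gamma)$ is joined to $(z',\gamma g_j)$ when $(z,z')$ is the pair numbered $j$.

The degrees are at most $\Delta$. A non-backtracking walk spells a reduced word in the $g_j$. For large $p$, none of the finitely many relevant nonempty words of length at most $2\ell_0$ is the identity modulo $p$. Every cycle then has more than $2\ell_0$ edges. By Theorem 1, each fiber $\{z\}\times SL_2(\mathbb F_p)$ has an absolute Poincaré constant $K_0$. In particular, $G$ is connected.

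Give each edge length $\sigma$, and extend the projection $(z,\gamma)\mapsto z$ linearly along the edges. This map is $(1-3\alpha)$-Lipschitz and bounded by $R$.

*The query.* Apply Lemma 3 and then Lemma 4 to $G$. For $\mathbf X\in\operatorname{supp}\mu_v$ and $\mathbf X'\in\operatorname{supp}\mu_{v'}$, we claim that

$$d_H(\mathbf X,\mathbf X')\ge(1-\alpha)\min\{d_G(v,v'),D\}. \tag{14}$$

If $d_H(\mathbf X,\mathbf X')>N/2$, this holds because $N/2\ge D$. Otherwise, take a simple path given by Lemma 4(b). Apply Lemma 3 to its first $\ell_0$ edges, or to the whole path if it is shorter.

By (14), the supports are disjoint. Let $A$ be their union, and let $\phi$ map the support of $\mu_v$ to $v$. Lemma 5 applies with the metric $d_H/(1-\alpha)$ and gives a map $f$ with Lipschitz constant $1-\alpha$ in that metric. So $f$ is $1$-Lipschitz for $d_H$. The same formula extends $f$ to any larger metric space, which proves item 3.

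For $\|\theta\|\le R$, let $z(\theta)$ be the nearest point of $\mathcal Z$, with ties broken in a fixed order. Let $\mu_\theta$ be the average of $\mu_{(z(\theta),\gamma)}$ over uniform $\gamma$. On its support $f=z(\theta)$, which is within $\alpha\sigma$ of $\theta$. This proves item 1.

*Scalar queries.* Let $q$ be $1$-Lipschitz. Let $\beta(v)$ be its mean under $\mu_v$, and let $\bar\beta(z)$ be the average of $\beta$ over the fiber of $z$. By Lemma 4(a), $\beta$ changes by at most $\sigma$ along an edge. Lemma 4(c) bounds $q-\beta$, and Lemma 2 on the fiber bounds $\beta-\bar\beta$. Hence, for $\mathbf X\sim\mu_\theta$,

$$\|q(\mathbf X)-\bar\beta(z(\theta))\|_{\psi_1}\le8\sqrt{2N}+4\sigma\sqrt{K_0}. \tag{15}$$

Adjacent fibers are joined by a perfect matching, so $\bar\beta$ changes by at most $\sigma$ between adjacent points of $\mathcal Z$. By (13),

$$|\bar\beta(z)-\bar\beta(z')|\le(1+\eta)\|z-z'\|+\sigma .$$

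Define

$$\bar q(\theta)=\min_{z\in\mathcal Z}\big[\bar\beta(z)+(1+\eta)\|\theta-z\|\big].$$

This function is $(1+\eta)$-Lipschitz and continuous in $(q,\theta)$. It satisfies $\bar\beta-\sigma\le\bar q\le\bar\beta$ on $\mathcal Z$, so $|\bar q(\theta)-\bar\beta(z(\theta))|\le2\sigma$. Together with (15), this proves item 2. ∎

## 6 The Nonlinear Grothendieck Problem

**Definition 3 (Farmer–Johnson [14]).** Let $1\le p<\infty$, and let $f$ map a metric space $M$ to a normed space. The *Lipschitz $p$-summing norm* $\pi_p^L(f)$ is the least $K$ such that every finitely supported random pair $(x,x')$ in $M$ satisfies

$$\big(\mathbb E\|f(x)-f(x')\|^p\big)^{1/p}\le K\sup_q\big(\mathbb E|q(x)-q(x')|^p\big)^{1/p}.$$

The supremum is over $1$-Lipschitz functions $q:M\to\mathbb R$.

It is shown in [14] that $\pi_p^L$ is non-increasing in $p$, and that it equals the usual $p$-summing norm $\pi_p$ on linear maps. For a space $E$ of dimension $d$, we have $\pi_2(\mathrm{id}_E)=\sqrt d$. For each fixed $p$, $\pi_p(\mathrm{id}_{\ell_2^d})$ tends to infinity with $d$ [27].

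By Grothendieck's theorem, linear contractions into Hilbert space have bounded $\pi_1$ on $L_1$ and bounded $\pi_2$ on $C(K)$, in all dimensions. For Lipschitz maps, these domains give no improvement over the trivial bound.

**Theorem 5.** *Let $M$ be an infinite-dimensional real $L_1$ space or $C(K)$ space.*

*(a) For every finite-dimensional normed space $E$ and every $1\le p<\infty$,*

$$\sup\{\pi_p^L(f):\ f:M\to E\text{ is }1\text{-Lipschitz}\}=\pi_p(\mathrm{id}_E).$$

*For $p=2$, this value is $\sqrt{\dim E}$.*

*(b) There is a Lipschitz map $M\to\ell_2$ that is not Lipschitz $p$-summing for any $p<\infty$.*

*Proof.* (a) The upper bound holds because a $1$-Lipschitz function on $E$, composed with $f$, is $1$-Lipschitz on $M$.

For the lower bound, note that $M$ contains every $\ell_1^j$ isometrically. For $C(K)$, this follows from $\ell_1^j\subseteq\ell_\infty^{2^j}$. By one-hot encoding scaled by $1/2$, the space $M$ therefore contains every $(\mathcal U^N,d_H)$.

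Fix a finitely supported pair $(\theta,\theta')$ in the unit ball of $E$, not almost surely equal. Let

$$a=\big(\mathbb E\|\theta-\theta'\|^p\big)^{1/p},\qquad b=\sup_q\big(\mathbb E|q(\theta)-q(\theta')|^p\big)^{1/p},$$

with $q$ ranging over $1$-Lipschitz functions on $E$. Apply Theorem 3 with $N=\lceil CR\rceil$, and extend $f$ to $M$. Given $(\theta,\theta')$, draw $\mathbf X\sim\mu_{R\theta}$ and $\mathbf X'\sim\mu_{R\theta'}$. Let $R\to\infty$, with $E$, $p$ and $\eta$ fixed. Items 1 and 2 give

$$\big(\mathbb E\|f(\mathbf X)-f(\mathbf X')\|^p\big)^{1/p}\ge Ra-O(1),$$

$$\big(\mathbb E|q(\mathbf X)-q(\mathbf X')|^p\big)^{1/p}\le(1+\eta)Rb+O(\sqrt R),$$

uniformly over $1$-Lipschitz $q:M\to\mathbb R$. So the supremum in (a) is at least $a/((1+\eta)b)$. Let $\eta\to0$ and take the supremum over pairs. By scaling, the result is $\pi_p^L(\mathrm{id}_E)=\pi_p(\mathrm{id}_E)$.

(b) The proof of (a) gives $1$-Lipschitz maps $f_j:M\to\ell_2$ with bounded support and $\pi_j^L(f_j)>j$. Let $B_j$ be a ball containing the support of $f_j$ and the finitely many points that witness this inequality. Translate the maps so that the balls are disjoint. Then $f=\sum_jf_j$ is $2$-Lipschitz and equals $f_j$ on $B_j$. For every $j\ge p$, we get $\pi_p^L(f)\ge\pi_j^L(f)>j$. ∎

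## 7 Discussion and Future Works

### 7.1 Scope of the Separation

Theorem 2 concerns mechanisms whose guarantee is obtained by adding the worst-case costs of their steps. A joint analysis of the steps can do better. Indeed, analyzing $d$ scalar Gaussian releases through their joint $L_2$-sensitivity recovers the matrix-valued mechanism. The theorem says that no choice of scalar queries can replace this joint analysis.

Other steps that satisfy only $(\epsilon,\delta)$-differential privacy are outside Definition 1. The exact constant is proved for $\rho\le c/(kd^2)$, and we claim no separation for budgets of order one.

### 7.2 Structured Queries

The hard query uses few records, but its records have very long descriptions, and we give no efficient way to evaluate it. Sums over records lie at the other extreme and lose only a constant factor. It would be useful to know where kernel matrices, products of matrices and low-degree polynomials of the records fall between these cases.

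## 8 Conclusion

We have shown that matrix-valued Gaussian noise is a basic mechanism in a strong sense. In the high-privacy regime and in the worst case, no adaptive composition of scalar noise and pure differential privacy improves asymptotically on protecting each entry separately. With $k$-dimensional noise, the directional precisions obey the exact budget $2k\rho$. Both facts come from a single query that approximately determines all scalar queries, and the same query shows that Grothendieck's theorem does not extend to Lipschitz maps.
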